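# The Error Probability of Proof of Swarm Based Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof of Swarm (PoSw) is a consensus algorithm for ensembles of classifiers. Devices that disagree with the current plurality label step through their own rankings until all agree. We ask how often they agree on a wrong label, and whether the later rounds improve on the first.

For independent devices whose mistakes favour no particular wrong label, we determine the exact exponential rate at which the error probability falls with the number $N$ of devices. The proof reduces every failing run to a single wrong label that leads from the start. It also covers adaptive colluding devices, provided that each round has one leader. Their asymptotically best attack is to repeat one wrong vote.

Without colluders, the rate is never below that of plurality voting. When higher ranks of the true label are more likely than lower ones, five labels are necessary and sufficient for a strict gain to be possible. For softmax classifiers with Gumbel logit noise and $K$ labels, we find the logarithm of the error probability to first order whenever $N,K\to\infty$. It is $-\Theta(N\min\{N,\sqrt{\log K}\})$, which beats hard voting, soft voting and every rule based on ballots of fixed length by an unbounded factor.

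## 1 Introduction

In federated learning, devices often personalise a shared model and then give different answers to the same query. Raza, Tran, Koehl and Li [1] proposed PoSw to reconcile these answers. Each device announces its best label. The supporters of the leading label keep their votes, and all other devices try their next label. On an ECG task with five classes, the resulting ensemble was more accurate than each of its members.

The first round of PoSw is already a plurality vote, so the algorithm can only improve on plurality voting when a later round replaces the first leader. It is not obvious that this helps. A device that passes the true label while another label leads takes its vote away again. Moreover, each change of leader delays a different group of devices, so the votes in a round depend on the whole history. To our knowledge, the error probability of this process has not been analysed.

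In this paper we determine it under a natural noise model. Our contributions are the following.

1. We prove that the error probability is at most a constant, depending only on $K$, times the probability that one fixed wrong label wins a simple race against the true label (Theorem 1).
2. We obtain the exact error exponent, with or without adaptive colluders, and an optimal attack (Theorem 2). This gives the collusion threshold and an exact criterion for beating plurality voting.
3. We give an explicit "water level" formula for the exponent, accurate to within $\log 3$ for any number of labels (Theorem 3).
4. We solve the Gumbel model for every relative growth of $N$ and $K$ (Theorem 4). With many labels, the error falls like $e^{-\Theta(N^2)}$, whereas that of plurality voting falls no faster than $e^{-O(N)}$.

Section 2 reviews related work and Section 3 proves the general results. Section 4 studies the cases of few and many labels. Section 5 compares PoSw with other rules, Section 6 discusses the assumptions, and Section 7 concludes.

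## 2 Background and Related Work

### 2.1 Jury Theorems and Error Exponents

List and Goodin [2] extended Condorcet's jury theorem to plurality voting, which we also call *hard voting*. Its error probability has been studied by Gao, Lu and Zhou [3] for two classes, and by Aeeneh, Zlatanov and Yu [4] and in [5] for many classes. *Soft voting*, the sum rule of [6], adds up the confidence scores instead.

### 2.2 Voting with Noisy Rankings

Caragiannis, Procaccia and Shah [7] studied how many noisy rankings a voting rule needs to recover the truth. The work closest to ours in aim is that of Garg et al. [8], who derived large-deviation rates for positional scoring rules, including rules with truncated ballots. Such rules compare sums of independent scores. The vote counts of PoSw are not of this form after the first round.

### 2.3 Consensus with Byzantine Participants

Magureanu and Usher [9] analysed the accuracy of binary ensembles that reach agreement through the Slush protocol. For PoSw, Raza et al. [1] suggested that an attacker needs a majority of the devices, and left more elaborate collusion for future work. Theorem 1 is similar in spirit to the result of Dembo et al. [10] that a simple private attack determines the security threshold of longest-chain protocols, although the proofs are unrelated.

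### 2.4 Probabilistic Tools

Logarithms are natural. We use Chernoff's bound and the following estimate [11, Theorem 11.1.4]. If $Q$ is a possible empirical law of $N$ independent samples from a law $P$ on a finite set $\Omega$, then it occurs with probability at least
$$
(N+1)^{-|\Omega|}e^{-N\,\mathrm{KL}(Q\|P)}. \tag{1}
$$
We also use the classical fact [12] that if numbers $\log w_c$ are perturbed by independent standard Gumbel variables and sorted in decreasing order, then each successive label is drawn from the remaining ones with probability proportional to $w_c$.

## 3 Error Analysis

We begin with an example. Five devices have top labels $b,b,c,d,d'$, and the true label $y$ is none of these. Label $b$ leads the first round. If the last three devices all rank $y$ second, then $y$ gets three votes in the second round and wins. If they rank it second, third and fourth, then $y$ has only one vote in each of these rounds. The true label can recover only where many devices reach it together.

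### 3.1 The Algorithm and the Model

There are $K\ge2$ labels, $N$ honest devices and $M<N$ colluders. Honest device $i$ has scores $q_i(c)$ and lists the labels in decreasing order of score as $\sigma_i(1),\dots,\sigma_i(K)$. It starts at position 1. Round $t$ has three steps.

1. Each honest device broadcasts the label at its current position, with its score. Each colluder broadcasts an arbitrary label and score.
2. A label $\ell_t$ with the largest number of votes becomes the *leader*.
3. Honest devices that voted for $\ell_t$ stay. The others advance one position, returning to position 1 after position $K$.

The colluders may know all the lists and may adapt to the run. Each of them sends the same message to everyone.

In [1], a tie in votes is broken by the sum of the scores, and labels that are still tied all lead. The latter event has probability zero for independent devices with atomless scores. In that case, with $M=0$, our algorithm is the published one. With colluders we require one leader per round, for a reason given in Section 6. Theorems 1–3 hold for every way of choosing it among the labels with the most votes.

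We let the process run for ever and say that it **errs** if $\ell_t\ne y$ for infinitely many $t$, where $y$ is the true label. This covers a wrong agreement, since the colluders can repeat their last messages. It also covers runs that never settle. We do not use the bound on the number of rounds stated in [1].

Fix a wrong label $b$. Let $R_i$ and $B_i$ be the positions of $y$ and $b$ in list $i$, and put $\mathbf R=(R_1,\dots,R_N)$. Our assumption is the following.

**Balanced noise.** Given $\mathbf R$, the lists are independent, and
$$
\Pr(\sigma_i(j)=c\mid\mathbf R)=\frac1{K-1}\qquad\text{for all } i,\ c\ne y,\ j\ne R_i .
$$

The ranks $R_i$ themselves may be dependent and need not have the same law.

### 3.2 Reduction to a Single Race

For $1\le m\le K-1$, let $\mathcal W_m$ be the event
$$
M+\#\{i:B_i\le t\}\ \ge\ \#\{i:R_i=t<B_i\}\qquad\text{for } t=1,\dots,m. \tag{2}
$$
If all colluders vote for $b$, and $b$ has led so far, the two sides of (2) are the votes of $b$ and $y$ in round $t$. We call this strategy the *stubborn attack*.

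**Theorem 1.** *Under balanced noise, for every strategy of the colluders and every $1\le m\le K-1$,*
$$
\Pr(\text{error})\le K^{m+1}\Pr(\mathcal W_m).
$$

*Proof.* **Step 1: there are few histories.** If $y$ leads in $K-1$ consecutive rounds, then all honest devices vote for $y$ in the next round. Since $N>M$, it then leads for ever. So in a run that errs, the first round $T\ge m$ with a wrong leader satisfies $T\le m+K-2$.

The leaders in rounds $m,\dots,T-1$ all equal $y$. Hence the sequence $(\ell_1,\dots,\ell_T)$ has at most $K^{m-1}(K-1)^2\le K^{m+1}$ possible values. Fix one of them, $(\alpha_1,\dots,\alpha_T)$, and condition on $\mathbf R$. It suffices to show that the run begins with these leaders with probability at most $\Pr(\mathcal W_m\mid\mathbf R)$.

**Step 2: capture times.** Cut the rounds $1,\dots,T$ into *blocks*, by cutting after each round with $\alpha_t\ne y$. A block consists of zero or more rounds led by $y$, followed by one round with a wrong leader. Every block starts in a round at most $m$.

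Let $\pi_i(t)$ be the position that device $i$ would have if only $y$ could make it stay. That is, $\pi_i(1)=1$, and $\pi_i$ advances cyclically after round $t$ unless $\alpha_t=y$ and $\pi_i(t)=R_i$. This path is deterministic under our conditioning. It reaches position $R_i$ in round $R_i$ and stays there to the end of the block. Thus
$$
\text{if round }R_i\text{ lies in the block ending in round }\tau,\text{ then }\pi_i(\tau)=R_i. \tag{3}
$$

Say that the block ending in round $\tau$ *captures* device $i$ if $\sigma_i(\pi_i(\tau))=\alpha_\tau$. Let $V_i$ be the **first** round of the first block that captures $i$, and let $V_i=\infty$ if there is none. Each $V_i$ is a function of $\sigma_i$, so these variables are conditionally independent.

**Step 3: capture comes no sooner than $b$.** Let $t\le m$. At most $t$ blocks start by round $t$, and each captures device $i$ with probability at most $1/(K-1)$. If $R_i\le t$, one of them contains round $R_i$, and by (3) it cannot capture $i$. Therefore
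$$
\Pr(V_i\le t\mid\mathbf R)\le\frac{t-\mathbf 1\{R_i\le t\}}{K-1}=\Pr(B_i\le t\mid\mathbf R).
$$
Finite values of $V_i$ are at most $m$. So we can couple $(V_i)$ with a copy $(B_i')$ of $(B_i)$ such that $B_i'\le V_i$ for every $i$.

**Step 4: the capture times win the race.** Suppose that the actual leaders are $\alpha_1,\dots,\alpha_T$. Let $t\le m$ lie in the block ending in round $\tau$.

A device with $V_i>t$ is captured neither by this block nor by an earlier one. By induction on the rounds, its actual position follows $\pi_i$ up to round $\tau$, and it does not vote for $\alpha_\tau$ in that round. So $\alpha_\tau$ has at most $M+\#\{i:V_i\le t\}$ votes in round $\tau$.

By (3), every device with $R_i=t<V_i$ votes for $y$ in round $\tau$. Since $\alpha_\tau$ leads,
$$
M+\#\{i:V_i\le t\}\ge\#\{i:R_i=t<V_i\}.
$$
Replacing each $V_i$ by $B_i'\le V_i$ preserves these inequalities and gives (2) for the copy $(B_i')$. This proves the bound required in Step 1. ∎

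### 3.3 The Exact Error Exponent

From now on the honest devices are independent and identically distributed, with balanced noise. Write $P$ for the law of one list, and put
$$
f_r=\Pr(R=r),\qquad g=\frac{1-f_1}{K-1}.
$$
Thus $f_1$ is the accuracy of one device. We assume $f_1<1$. Let $M=\lfloor\beta N\rfloor$ with $0\le\beta<1$.

For $1\le t\le K-1$ and $\lambda\in[0,\infty)^{K-1}$, define
$$
X_t=\beta+\mathbf 1\{B\le t\}-\mathbf 1\{R=t<B\},\qquad Z(\lambda)=\mathbb E\exp\Big(\sum_t\lambda_tX_t\Big).
$$
With $\lambda_K=0$ and $x_j=\exp(\lambda_j+\dots+\lambda_K)$, this reads
$$
Z(\lambda)=\frac{x_1^\beta}{K-1}\sum_{r=1}^Kf_r\Big(\sum_{j<r}x_j+e^{-\lambda_r}\sum_{j>r}x_j\Big). \tag{4}
$$
The function $Z$ is convex. The terms with $j=1$ give $Z\ge gx_1$, so it attains its minimum. Put
$$
E(f,\beta)=-\log\min_{\lambda\ge0}Z(\lambda).
$$

**Theorem 2.** *For every $N$ and every strategy of the colluders,*
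$$
\Pr(\text{error})\le K^Ke^{-NE(f,\beta)}.
$$
*Under the stubborn attack, $-\frac1N\log\Pr(\text{error})\to E(f,\beta)$ as $N\to\infty$. In particular, $E(f,0)$ is the error exponent of PoSw without colluders.*

*Proof.* On $\mathcal W_{K-1}$, the sum of $X_t$ over the honest devices is non-negative for every $t$. Chernoff's bound gives $\Pr(\mathcal W_{K-1})\le Z(\lambda)^N$, and Theorem 1 gives the upper bound.

For the lower bound, let $\lambda$ be a minimiser and let $Q$ have density $e^{\sum_t\lambda_tX_t}/Z(\lambda)$ with respect to $P$. The optimality conditions are $\mathbb E_QX_t\ge0$ and $\lambda_t\mathbb E_QX_t=0$. Hence $\mathrm{KL}(Q\|P)=E(f,\beta)$.

We claim that, for every label $c\ne b$ and every $t\le K-1$,
$$
\beta+Q(B\le t)\ge Q(\sigma(t)=c,\ B>t). \tag{5}
$$
For $c=y$, this is the condition $\mathbb E_QX_t\ge0$. Suppose now that $c\ne y$. The density of $Q$ is a function $h(R,B)$, and (4) shows that $h(r,j)$ is non-increasing in $j\ne r$. So for $r\ne t$,
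$$
Q(R=r,\ \sigma(t)=c,\ B>t)\le h(r,t)\frac{f_r}{K-1}=Q(R=r,\ B=t).
$$
For $r=t$ the left side is zero. Summing over $r$ proves (5).

Let $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P(\,\cdot\mid B=1)$. It satisfies every inequality (5) with slack at least $\varepsilon$. Choose empirical laws $Q^{(N)}\to Q_\varepsilon$ supported within the support of $P$, and suppose that the honest lists have empirical law $Q^{(N)}$.

If $b$ led in all earlier rounds, then in round $t$ an honest device votes for $b$ when $B_i\le t$, and for $\sigma_i(t)$ otherwise. By induction, for large $N$, label $b$ has strictly the most votes in rounds $1,\dots,K-1$. After that everyone votes for $b$. By (1),
$$
\limsup_{N\to\infty}-\tfrac1N\log\Pr(\text{error})\le\mathrm{KL}(Q_\varepsilon\|P).
$$
Letting $\varepsilon\to0$ completes the proof. ∎

We call $f$ *monotone* if $f_1\ge f_2\ge\dots\ge f_K$.

**Corollary 1.** *Let $f$ be monotone. If $\beta<f_1-g$, the error probability tends to zero exponentially against every attack. If $\beta>f_1-g$, the stubborn attack succeeds with probability tending to one.*

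*Proof.* We have
$$
\mathbb EX_t=\beta+\frac{t-(f_1+\dots+f_t)-(K-t)f_t}{K-1}.
$$
This is non-decreasing in $t$ and equals $\beta-(f_1-g)$ at $t=1$.

If $\mathbb EX_1<0$, then $\min Z<Z(0)=1$, so $E(f,\beta)>0$. If $\mathbb EX_1>0$, then $\beta>0$. In that case (5) holds strictly with $P$ in place of $Q$, because $P(\sigma(t)=c)=P(B=t)$ for every wrong $c$. The law of large numbers finishes the proof. ∎

The critical share of colluders among all devices is therefore $(f_1-g)/(1+f_1-g)$. It is below one half, and it is the same as for hard voting.

### 3.4 An Explicit Formula

Let $z$ be the positive solution of
$$
z=g\prod_{r=1}^K\max\{1,f_r/z\}. \tag{6}
$$
It exists and is unique because the right side is continuous, non-increasing in $z$, and at least $g$. Think of $z$ as a water level in the histogram $f$. The mass under water is
$$
S=\sum_{r=1}^K\min\{f_r,z\}.
$$

**Theorem 3.** *If $f$ is monotone, then*
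$$
S/2\le e^{-E(f,0)}\le3S .
$$

*Proof.* Let $m$ be the number of ranks with $f_r>z$. Since $z\ge g\ge f_K$, we have $m\le K-1$. Put $\lambda^\circ_r=\log\max\{1,f_r/z\}$. For this choice, $x_1=z/g$, $x_j=1$ for $j>m$, and $f_re^{-\lambda_r^\circ}=\min\{f_r,z\}$.

For the upper bound, split the terms $(r,j)$ of $Z(\lambda^\circ)$ in (4) into three groups.

- *Terms with $j>m$.* Each equals $\min\{f_r,z\}/(K-1)$, since $r>j$ implies $f_r\le z$. Their sum is at most $S$.
- *Terms with $j\le m$ and $r>j$.* For each $j$ they sum to at most $gx_1=z$. Their total is at most $mz\le S$.
- *Terms with $r<j\le m$.* These exist only if $m\ge2$. Then $x_2=z^2/(gf_1)$, $(m-1)z\le1-f_1$ and $z\le f_1$. Their sum is at most
$$
S\,\frac{(m-1)x_2}{K-1}=S\cdot\frac{(m-1)z}{1-f_1}\cdot\frac z{f_1}\le S.
$$

Hence $Z(\lambda^\circ)\le3S$.

For the lower bound, take any $\lambda\ge0$. We know that $Z\ge gx_1$. Since every $x_j\ge1$, we also have $Z\ge\sum_rf_re^{-\lambda_r}$. Therefore
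$$
2Z(\lambda)\ge\Psi(\lambda):=ge^{\sum_r\lambda_r}+\sum_rf_re^{-\lambda_r}.
$$
The function $\Psi$ is convex. At $\lambda^\circ$ its $r$-th partial derivative is $z-\min\{f_r,z\}$, which is non-negative and vanishes when $\lambda_r^\circ>0$. So $\lambda^\circ$ minimises $\Psi$ over $\lambda\ge0$, and $2Z\ge z+S\ge S$. ∎

## 4 Case Studies

In this section there are no colluders.

### 4.1 Case Study 1: When there are few labels

Assume $f_1>1/K$. By Cramér's theorem and a union bound over the wrong labels, hard voting has the well-known exponent (compare [4, 5])
$$
E_{\rm hard}=-\log\big(1-(\sqrt{f_1}-\sqrt g)^2\big)\le\log\frac1{1-f_1}.
$$

**Corollary 2.** *We always have $E(f,0)\ge E_{\rm hard}$. The inequality is strict if and only if, for some $2\le t\le K-1$,*
$$
(K-t)f_t+\sum_{r=2}^tf_r-(t-1)(1-f_1)>(K+t-2)\sqrt{f_1g}. \tag{7}
$$
*Moreover:*

1. *A strict gain requires $\dfrac{f_1}{1-f_1}<\dfrac{(K-1)(K-2)^2}{K^2}$. This condition is also sufficient when $f_1+f_2=1$.*
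2. *For monotone $f$, a strict gain is possible if and only if $K\ge5$.*

*Proof.* On the $\lambda_1$ axis, $Z=ge^{\lambda_1}+f_1e^{-\lambda_1}+1-f_1-g$. Its minimum is $e^{-E_{\rm hard}}$, attained at $e^{\lambda_1}=\sqrt{f_1/g}>1$. By convexity, this point is a global minimiser if and only if $\partial_tZ\ge0$ there for every $t\ge2$.

Put $\gamma=\sqrt{f_1g}$. In the expectation defining $\partial_tZ$, the event $B=1$ contributes $\gamma$, and the event $R=1$ contributes $\gamma(t-1)/(K-1)$. The remaining outcomes contribute
$$
\frac{(t-1)(1-f_1)-\sum_{r=2}^tf_r-(K-t)f_t}{K-1}.
$$
So $\partial_tZ<0$ is equivalent to (7).

The left side of (7) is at most $(K-2)f_t$, and the right side is at least $K\gamma$. Using $f_t\le1-f_1$ gives the condition in (1). When $f_1+f_2=1$ and $t=2$, all these estimates are equalities.

If $f$ is monotone, then $f_t\le\sqrt{f_1(1-f_1)}=\gamma\sqrt{K-1}$. A gain therefore needs $(K-2)\sqrt{K-1}>K$, that is, $K\ge5$. For such $K$, part (1) gives a gain when $f_1=f_2=1/2$. ∎

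With five labels, as in the ECG task of [1], no gain in the exponent is possible once the accuracy of a device reaches $36/61\approx59\%$.

### 4.2 Case Study 2: When there are many labels

The gain can be large when $K$ is large. For example, let $R$ be uniform on $\{1,\dots,k\}$, with $2\le k<K$. Solving (6) gives $S=((k-1)/(K-1))^{1/(k+1)}$. So $E(f,0)$ is within $\log3$ of
$$
\frac1{k+1}\log\frac{K-1}{k-1},
$$
whereas $E_{\rm hard}\le\log\frac k{k-1}$.

Theorem 2 concerns $N\to\infty$ with $K$ fixed, but ensembles often have fewer members than labels. We now treat all relative sizes in a standard model of softmax classifiers.

**The Gumbel model.** Fix $p\in(0,1)$ and put
$$
a=\log\frac1{1-p},\qquad w=\frac{p(K-1)}{1-p}.
$$
On each device the logits are independent standard Gumbel variables, with $\log w$ added to the logit of $y$. The scores are the softmax of the logits. Ties in votes are broken by score sums, as in [1].

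The model has three properties that we need.

- **(G1)** $\Pr(R=r\mid R\ge r)=w/(w+K-r)\ge p$, with equality at $r=1$. So $f_1=p$ and $\Pr(R>r)\le e^{-ar}$.
- **(G2)** $f_r\ge\frac p2e^{-ar}$ whenever $r^2\le(K-1)/2$. Indeed, $f_r\ge p\prod_{j<r}\frac{K-j}{w+K-1}\ge p(1-p)^{r-1}\big(1-\frac{r^2}{K-1}\big)$.
- **(G3)** Given $\mathbf R$ and the sorted scores of every device, the wrong labels fill the other positions uniformly at random, independently across devices.

**Theorem 4.** *In the Gumbel model, as $\min\{N,K\}\to\infty$,*
$$
-\log\Pr(\text{error})=(1+o(1))\,\Phi,\qquad\Phi=\min_{s=1,2,\dots}\Big\{(s-1)\log K+\frac{aN^2}{2s}\Big\}.
$$
*In particular, $\Phi=aN^2/2$ if $N\le2\sqrt{(\log K)/a}$, and $\Phi\sim N\sqrt{2a\log K}$ if $N/\sqrt{\log K}\to\infty$.*

The two terms have a simple meaning. The first is the cost for $s$ devices to share a wrong top label. The second is the cost of spreading the true label so that at most $s$ devices give it the same rank.

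*Proof.* Put $L=\log K$ and $\mu=\min\{N,\sqrt L\}$, so that $\mu\to\infty$. Implied constants may depend on $p$.

Taking $s=\lceil N/\mu\rceil$ shows that $\Phi=O(N\mu)$. Conversely, $s=1$ gives $aN^2/2$, and any $s\ge2$ gives at least $sL/2+aN^2/(2s)\ge N\sqrt{aL}$. So $\Phi=\Theta(N\mu)$, and factors $e^{O(N\log\mu)}$ are negligible. The two special values of $\Phi$ follow by convexity in $s$.

**Lower bound on the error.** Let $s$ attain $\Phi$. From $\Phi=O(N\mu)$ we get $N/s=O(\mu)$ and, eventually, $s\le N$. Put $H=\lceil K/\mu^3\rceil$. We impose four conditions in turn.

1. $R_i=1+\lceil i/s\rceil$ for every $i$. By (G2), this has probability at least $\exp(-aN^2/(2s)-O(N))$. Condition also on the sorted scores, and let $I$ be the set of the $s$ devices with the largest top scores.
2. All devices in $I$ have the same top label, which we now call $b$. By (G3), this has probability $(K-1)^{-(s-1)}$.
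3. Every device outside $I$ has $B_i\le H$. This has probability at least $((H-1)/(K-1))^N=e^{-O(N\log\mu)}$. Condition on the values $B_i$.
4. No label other than $y$ and $b$ occupies the same position $t\le H$ in $s+1$ lists. Put $\nu=eN/(s+1)=O(\mu)$. This condition fails with probability at most
$$
H(K-2)\binom N{s+1}(K-2)^{-(s+1)}\le H(K-2)\Big(\frac\nu{K-2}\Big)^{s+1}\le\frac{H\nu^2}{K-2}=o(1).
$$

Suppose that all four hold, and that $b$ has led before round $t\le H$. In round $t$, label $b$ has the $s$ votes of $I$, and every other label has at most $s$ votes. A rival with $s$ votes has a smaller score sum, by the choice of $I$. So $b$ leads again. In round $H$ every device votes for $b$. Thus $\Pr(\text{error})\ge e^{-\Phi-O(N\log\mu)}$.

**Upper bound on the error.** Fix $0<\varepsilon<1/4$ and put $D=\lceil\mu^2\rceil\le L+1$. In a run that errs, let $T$ be the first round at least $D$ with a wrong leader. As in Theorem 1, $T\le D+K-2$.

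Call a device *held* if it votes for a wrong leader in some round before $D$. A vote cast before round $D$ comes from the first $D$ positions of a list. We show that each of the following three events has probability $e^{-\omega(N\mu)}$.

*Event A: at least $\varepsilon N$ devices have $R_i>D$.* By (G1), its probability is at most $2^Ne^{-a\varepsilon ND}$.

*Event B: at least $\varepsilon N$ devices are held.* The number of votes of the leader never decreases. If it equals one in some round, then every label has had at most one vote in each round so far. The device with the largest top score has then led throughout. So at most one device is ever held by a leader with a single vote.

Let $j\le D$ be the number of distinct wrong labels that lead with at least two votes before round $D$. Let $h$ count the pairs consisting of one of these labels and a device that has it in its first $D$ positions. On event B, for large $N$, we have $j\ge1$, $h\ge2j$ and $h\ge\varepsilon N/2$.

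By (G3), any $h$ specified pairs all occur with probability at most $(D/(K-1))^h$. Also $K^j\le K^{h/2}$ and $\binom{Nj}h\le(2eD/\varepsilon)^h$. A union bound over the labels and the pairs gives, for large $K$,
$$
\Pr(\mathrm B)\le D\sum_{h\ge\varepsilon N/2}\Big(\frac{2eD^2\sqrt K}{\varepsilon(K-1)}\Big)^h\le2D\,K^{-\varepsilon N/6}.
$$

*Event C: the run errs and $\ell_T$ has at least $\varepsilon N$ votes in round $T$.* Label $y$ leads in rounds $D,\dots,T-1$. A device that votes for $\ell_T$ in round $T$ has therefore moved after each of these rounds. Its position is congruent to $T-d$ modulo $K$ for some $0\le d<D$. A union bound over $T$, the label and its voters gives
$$
\Pr(\mathrm C)\le K^22^N\big(D/(K-1)\big)^{\varepsilon N}.
$$

Now suppose that the run errs and none of A, B, C occurs. At least $(1-2\varepsilon)N$ devices are not held and have $R_i\le D$. Such a device reaches $y$ in round $R_i$. It is still voting for $y$ in the first round $\tau_i\ge R_i$ with a wrong leader, and either $\tau_i<D$ or $\tau_i=T$.

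Fewer than $\varepsilon N$ of these devices have $\tau_i=T$, because $y$ has no more votes than $\ell_T$ in round $T$. So at least $n=(1-3\varepsilon)N$ of them have $\tau_i<D$.

Let $s$ be the largest number of votes of a wrong leader before round $D$. Among these last devices, those with equal rank vote for $y$ in the same round $\tau_i<D$. Each rank is therefore shared by at most $s$ of them, and their $k$-th smallest rank is at least $k/s$. We conclude that, for some $1\le s\le N$,

- $\sum_iR_i\ge n^2/(2s)$, and
- some wrong label lies in the first $D$ positions of $s$ lists.

By (G1), $\mathbb Ee^{(1-\varepsilon)aR}$ is bounded independently of $K$. So the first condition has probability at most $\exp(-(1-\varepsilon)an^2/(2s)+O_\varepsilon(N))$. Given $\mathbf R$, the second has probability at most
$$
(K-1)\,2^N\big(D/(K-1)\big)^s\le K^{-(s-1)}e^{O(N\log\mu)}.
$$
Summing over $s$ and adding the three exceptional events gives
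$$
\Pr(\text{error})\le\exp\big(-(1-\varepsilon)(1-3\varepsilon)^2\Phi+o(\Phi)\big).
$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 5 Comparison

We compare PoSw with the usual ensemble rules in the Gumbel model.

**Proposition 1.** *Let $K\ge3$.*

1. *Hard voting errs with probability at least $e^{-aN}$.*
2. *Soft voting errs with probability at least $\exp\big(-N(\log\min\{N,\log K\}+a+1)\big)$.*
3. *Fix $k$. Any rule that sees only the top $k$ labels of each device and their scores errs, for some true label, with probability at least $\frac12e^{-(ka+o(1))N}$ as $K\to\infty$.*

*Proof.* (1) With probability $e^{-aN}$, no device ranks $y$ first.

(2) Put $s=\lceil N/\log K\rceil$ and $\delta=s/N\le1$. A device has $q_i(y)<\delta\max_cq_i(c)$ with probability
$$
\frac{K-1}{K-1+w/\delta}\ge(1-p)\delta.
$$
Suppose that this happens on every device. By (G3), the $s$ devices with the largest top scores then share their top label with probability $(K-1)^{-(s-1)}\ge e^{-N}$. This wrong label has total score at least $\delta\sum_i\max_cq_i(c)$, which exceeds the total score of $y$. It remains to note that $1/\delta\le\min\{N,\log K\}$.

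(3) A device lists neither $y$ nor $b$ among its top $k$ labels with probability $\prod_{j=1}^k\frac{K-1-j}{w+K-j}\to e^{-ka}$. If this happens on every device, the data have the same law whether the truth is $y$ or $b$. ∎

PoSw usually needs only a few labels from each device. With probability tending to one, $y$ gets more than $pN/2$ votes in the first round. The probability that some wrong label occupies the same position in $pN/2$ lists is at most $K^22^N(K-1)^{-pN/2}\to0$. Outside these exceptions $y$ leads throughout, and device $i$ announces $R_i$ labels. By (G1) and Chebyshev's inequality, the average is at most $1/p+o(1)$ with probability tending to one.

A rule that reads the complete lists can do better than PoSw. When $y$ is true, a list has probability $f_R/(K-1)!$. The Bhattacharyya coefficient between two possible true labels is therefore at most $(\sum_r\sqrt{f_r})^2/(K-1)=O(1/K)$. Hence maximum likelihood errs with probability at most $K\cdot O(1/K)^N$.

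**Table 1.** Ensemble rules in the Gumbel model, with $p$ and $k$ fixed and $\min\{N,K\}\to\infty$.

| Rule | Labels sent per device | $-\log\Pr(\text{error})$ |
|---|---|---|
| Hard voting | $1$ | $\le aN$ |
| Any top-$k$ rule | $k$ | $\le(ka+o(1))N$ |
| Soft voting | $K$ | $\le N(\log\min\{N,\log K\}+a+1)$ |
| **PoSw** | typically $\le1/p+o(1)$ on average | $\sim\Phi=\Theta(N\min\{N,\sqrt{\log K}\})$ |
| Maximum likelihood on full lists | $K$ | $\ge(1-o(1))N\log K$ |

The entry for PoSw exceeds the three above it by an unbounded factor. In particular, with sufficiently many labels, PoSw reaches a small error probability $\eta$ with about $\sqrt{2\log(1/\eta)/a}$ devices. Hard voting needs at least $\log(1/\eta)/a$.

## 6 Further Discussions

**Tied leaders.** If all tied labels are allowed to lead, colluders have a further attack. Let $K\ge3$ and $\beta>0$, and suppose that the law of the scores is invariant under permutations of the wrong labels. With probability $(1-f_1)^N$, no honest device ranks $y$ first. Given this, with probability tending to one, the wrong labels have vote counts and score sums that differ by $o(N)$.

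The colluders can then raise every wrong label to exactly $\lfloor(N+M)/(K-1)\rfloor$ votes, and use scores $\frac12+o(1)$ to equalise the sums. Fewer than $K$ colluders are left over, and these vote for $y$. All wrong labels now lead, so no honest device ever moves.

The exponent is thus at most $\log\frac1{1-f_1}$, however small $\beta$ is. With one leader per round, (4) shows that $E(f,\beta)\to E(f,0)$ as $\beta\to0$. Choosing a single leader therefore protects the gains of Section 4.2 against sufficiently small coalitions.

**Unbalanced noise.** Some assumption on the wrong labels is necessary. Suppose that the lists $(y,b,c,d)$, $(b,d,y,c)$ and $(c,d,y,b)$ have probabilities $0.4$, $0.3$ and $0.3$. For large $N$, hard voting is almost always right, but $d$ takes a majority in the second round of PoSw.

The inequality $E\ge E_{\rm hard}$ does extend to Gumbel logits with arbitrary weights $w_c$, provided that $\rho=\max_{c\ne y}w_c/w_y<1$. If the run errs, there is a first round $t\le K-1$ in which $y$ does not lead. In that round some wrong label $c$ has
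$$
\#\{i:\sigma_i(t)=c,\ R_i>t\}\ge\#\{i:R_i\le t\}.
$$
Put $u=\Pr(R\le t)\ge f_1$. Sequential sampling gives $v:=\Pr(\sigma(t)=c,\ R>t)\le\rho f_t\le\rho u$. By Chernoff's bound, the displayed event has probability at most $(1-(\sqrt u-\sqrt v)^2)^N$. Hence
$$
\Pr(\text{error})\le K^2\big(1-f_1(1-\sqrt\rho)^2\big)^N,
$$
and the base on the right is the rate of hard voting. We have not determined the exact exponent for unequal wrong weights.

**Deep mistakes.** A large gain requires the true label to stay near the top when a device is wrong. Let $f$ be monotone. Since $z\le1$, equation (6) allows at most $\log(1/g)$ ranks with $f_r\ge ez$. Theorem 3 then gives
$$
E(f,0)\le\log(2e)-\log\Pr\big(R>\log(1/g)\big).
$$
If the true label falls below rank $\log(1/g)$ with probability bounded away from zero, the exponent stays bounded as $K$ grows. The advantage in Table 1 therefore depends on the tail of the rank distribution, and not only on the accuracy of the devices.

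## 7 Conclusions

We have determined the error exponent of PoSw under balanced noise. To exponential order, the likeliest way for the algorithm to fail is for one wrong label to lead from the first round, and adaptive colluders do no better than to support that label throughout. Without colluders, the later rounds never lower the exponent of the initial plurality vote. They leave it unchanged for accurate devices with few labels. With many labels and Gumbel logit noise, they improve on hard voting, soft voting and all fixed-length ballots by an unbounded factor in the logarithm of the error probability.
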